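# THE SHARP LIPSCHITZ CONSTANT FOR REPRESENTING CONTRACTIONS OF EUCLIDEAN SPACES AS $W$-MAPPINGS OF RESOLVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which contractions of a Hilbert space are $W$-mappings generated by resolvents of maximal monotone operators on that same space. For $\mathbb R^d$ with $d\ge2$, put $c_d=1/3$ if $d$ is even and $c_d=(d-2)/(3d-4)$ if $d$ is odd. We prove that every self-mapping with Lipschitz constant less than $c_d$ is such a $W$-mapping. For each $c>c_d$, some $c$-Lipschitzian mapping fails to be one, even locally. We also determine the closure of the set of linear mappings of $\mathbb R^d$ obtained in this way. In infinite dimension we show that the corresponding threshold lies between $1/3$ and $4/5$.

**Key Words and Phrases**: $W$-mapping, resolvent, firmly nonexpansive mapping, contraction, factorization.

**2020 Mathematics Subject Classification**: 47H09, 47H05, 15A18.

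## 1. Introduction

Throughout, $H$ is a real Hilbert space and $I$ is its identity mapping. A mapping $T:H\to H$ is $c$-Lipschitzian if $\|Tx-Ty\|\le c\|x-y\|$ for all $x,y\in H$. It is nonexpansive if this holds with $c=1$, and a contraction if it holds with some $c<1$. By a *resolvent* on $H$ we mean a mapping $(I+\lambda M)^{-1}$, where $\lambda>0$ and $M:H\to2^H$ is maximal monotone.

Given nonexpansive mappings $S_1,S_2,\dots$ on $H$ and weights $\zeta_k\in(0,1]$, put

$$U_{n,n+1}=I,\qquad U_{n,k}=(1-\zeta_k)I+\zeta_kS_kU_{n,k+1}\quad(1\le k\le n),\qquad W_n=U_{n,1}. \tag{1.1}$$

Suppose that the $S_k$ have a common fixed point and that $\zeta_k\le l<1$. Shimoji and Takahashi [14] proved that $W_n$ then converges pointwise to a mapping $W$ whose fixed points are the common fixed points of the $S_k$. Both $W_n$ and $W$ are called $W$-mappings generated by the family.

Ceng, Coroian, Qin and Yao [4] used these mappings to solve a split variational inclusion with a hierarchical variational inequality constraint. Each of their iterations begins with the implicit step

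$$u_n=\gamma_nx_n+(1-\gamma_n)W_nu_n.$$

It then uses the two resolvents of the split inclusion and applies $W_n$ once more. The implicit step is itself a resolvent, that of $I-W_n$. The fixed point constraint can also be expressed by resolvents, because $(I+S_k)/2$ is a resolvent with the same fixed points as $S_k$. This replacement changes $W$, however. With arbitrary nonexpansive generators, every contraction is trivially a $W$-mapping, being an averaged mapping with a fixed point. We ask how much of this generality survives.

**Question.** For which $c$ is every $c$-Lipschitzian mapping $T:H\to H$ a $W$-mapping generated by resolvents on $H$?

Neither operation in (1.1) gives a positive $c$ on its own in $\mathbb R^d$. Convex combinations of resolvents are monotone, and products of resolvents have nonnegative Jacobian determinant almost everywhere.

Earlier work on compositions mostly bounds the class to which a composition belongs; see [6, 13]. Factorization of linear operators into projections or positive contractions is studied in [9, 12]. The closest nonlinear results use auxiliary coordinates. Goujon [7] interpolates finitely many samples of a nonexpansive mapping, up to the factor $\cos^n(\pi/2n)$, by $n$ proximal mappings acting on the product of the source and target spaces. Murari, Furuya and Schönlieb [11] prove a related approximation theorem. A geometric counterpart is Alexander's continuous contraction of point configurations in twice the dimension [1], where the doubling cannot be avoided [3, 5]. The mappings in (1.1) act on the original space, and we know of no earlier answer to the question in that setting.

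In this paper we find the threshold in every finite dimension $d\ge2$. It is

$$c_d=\frac13\quad(d\text{ even}),\qquad c_d=\frac{d-2}{3d-4}\quad(d\text{ odd}). \tag{1.2}$$

Thus $c_3=1/5$ and $c_5=3/11$. For $d=1$ there is no positive threshold, since every $W$-mapping of resolvents is nondecreasing. The main step is Lemma 3.1, which shows that if all $c$-Lipschitzian mappings can be represented, then the outer generators can be taken linear and independent of the mapping. We also characterize the limits of linear $W$-mappings on $\mathbb R^d$, and bound the threshold between $1/3$ and $4/5$ in infinite dimension.

## 2. Preliminaries

For $Y,U:H\to H$, write $Y\preceq U$ if

$$\|Yx-Yx'\|^2\le\langle Yx-Yx',Ux-Ux'\rangle,\qquad\forall x,x'\in H.$$

By Minty's theorem [10] (see also [2]), $S:H\to H$ is a resolvent if and only if $S\preceq I$, that is, if and only if $2S-I$ is nonexpansive. We use Kirszbraun's theorem, by which a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. We also use Rademacher's theorem, by which a Lipschitzian self-mapping of $\mathbb R^d$ is differentiable almost everywhere.

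If $Y\preceq U$, then $Y=SU$ for some resolvent $S$. Indeed, $Ux\mapsto2Yx-Ux$ is well defined and nonexpansive on the range of $U$, and we extend it to obtain $2S-I$. If $Y$ and $U$ are matrices, then $S$ can be taken linear.

Put $\Lambda_0=1$ and $\Lambda_k=\zeta_1\cdots\zeta_k$. We denote by $\mathcal W(H)$ the set consisting of:

- all $W_n$ generated by resolvents on $H$ with weights in $(0,1]$;
- all limits $W$ generated by resolvents on $H$ with a common fixed point and with weights in $(0,1]$ satisfying $\Lambda_k\to0$.

**Lemma 2.1.** (cf. [14, 15]) *For each $W\in\mathcal W(H)$ there are resolvents $S_k$, nonexpansive mappings $U_k$ and weights $\zeta_k\in(0,1]$ with $\Lambda_k\to0$ such that*

$$U_1=W,\qquad U_k=(1-\zeta_k)I+\zeta_kS_kU_{k+1},\quad\forall k\ge1. \tag{2.1}$$

*Given $\lambda\in(0,1)$, one may arrange that $\Lambda_m=\lambda$ for some $m$.*

*Proof.* A finite family can be continued by $S_k=I$ and $\zeta_k=1/2$. For an infinite family with a common fixed point $p$, we have

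$$\|U_{n',k}x-U_{n,k}x\|\le2\zeta_k\cdots\zeta_n\|x-p\|,\qquad n'>n\ge k.$$

Hence $U_k=\lim_nU_{n,k}$ exists and satisfies (2.1).

For the last assertion, choose $m$ with $\Lambda_m\le\lambda<\Lambda_{m-1}$. Insert the generator $I$ with weight $\lambda/\Lambda_{m-1}$ in front of $S_m$, and give $S_m$ the weight $\Lambda_m/\lambda$. This does not change $W$. $\square$

The next lemma is a form of Minty's monotonicity argument.

**Lemma 2.2.** *Let $S$ be a resolvent, let $\Omega\subset H$ be open, and let $g:\Omega\to H$ be continuous with $S(g(w))=w$ on $\Omega$. If $Su=w\in\Omega$, then $u=g(w)$.*

*Proof.* For $v\in H$ and small $t>0$, monotonicity of $S$ gives $\langle g(w+tv)-u,v\rangle\ge0$. Let $t\to0$ and take $v=u-g(w)$. $\square$

For a $d\times d$ matrix $M$, let $\sigma_1(M)\ge\dots\ge\sigma_d(M)$ be its singular values and $\|M\|_1$ their sum. The following is an elementary variant of Horn's inequality for the diagonal of a rotation [8].

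**Lemma 2.3.** *Let $E=F+\sum_ip_iM_i$ be a finite sum of $d\times d$ matrices, where $p_i\ge0$, $\|M_i\|\le1$, $\det M_i>0$ and $\sigma_d(M_i)\ge s$. If $\det E\le0$, then*

$$\|E\|_1\le\|F\|_1+(d-1-s)\sum_ip_i.$$

*Proof.* By the polar decomposition, $\|E\|_1=\operatorname{tr}(O^TE)$ for an orthogonal $O$ with $\det O=-1$. Each $O^TM_i$ has negative determinant, so it has a negative eigenvalue, which is at most $-s$. Completing a unit eigenvector to an orthonormal basis gives $\operatorname{tr}(O^TM_i)\le d-1-s$. Finally, $\operatorname{tr}(O^TF)\le\|F\|_1$. $\square$

For $d\ge2$, put $\Phi(M)=\|M\|_1+\sigma_d(M)$ and define the closed set

$$\mathcal K_d=\{M:\ \|M\|\le1,\text{ and }\det M\ge0\text{ or }\Phi(M)\le d-1\}. \tag{2.2}$$

**Lemma 2.4.** *The set $\mathcal K_d$ contains all linear resolvents and is closed under products. If $M\in\mathcal K_d$ and $t\in[0,1]$, then $(1-t)I+tM\in\mathcal K_d$.*

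*Proof.* A linear resolvent has no negative eigenvalue, so its determinant is nonnegative. If a product of two members of $\mathcal K_d$ has negative determinant, so does one factor, and the singular values of the product are bounded by those of that factor.

Now let $M'=(1-t)I+tM$ have negative determinant. If $\det M\ge0$, replace $M$ by a singular matrix on the segment from $M$ to $M'$, and change $t$ accordingly. Thus we may assume $\Phi(M)\le d-1$. Lemma 2.3 gives $\|M'\|_1\le t\|M\|_1+(1-t)(d-2)$. Also $\sigma_d(M')\le t\sigma_d(M)+1-t$. Adding these inequalities yields $\Phi(M')\le d-1$. $\square$

Let $\mathcal N$ be the set of nonexpansive self-mappings of $\mathbb R^d$. Call $\mathcal C\subset\mathcal N$ *stable* if it is closed under pointwise limits of sequences and under the operations

$$f\longmapsto b+h^{-1}f(a+h\,\cdot),\qquad a,b\in\mathbb R^d,\ h>0. \tag{2.3}$$

Fix weights with $\Lambda_k\to0$. A *chain starting at $k$* is a sequence $(U_j,Y_j)_{j\ge k}$ in $\mathcal N\times\mathcal N$ such that

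$$U_j-(1-\zeta_j)I-\zeta_jY_j\ \text{ is constant},\qquad Y_j\preceq U_{j+1},\qquad\forall j\ge k. \tag{2.4}$$

Let $\mathcal C_k$ be the set of first terms $U_k$ of these chains. A mapping $W$ on $\mathbb R^d$ satisfying (2.1) belongs to $\mathcal C_1$.

**Lemma 2.5.** *Each $\mathcal C_k$ is stable. Every mapping occurring in a chain has its derivative in $\mathcal K_d$ almost everywhere.*

*Proof.* Applying (2.3) to all terms of a chain preserves (2.4), and so does adding a constant to any one term. Suppose that the first terms of a sequence of chains converge pointwise. Normalize all the other terms to vanish at $0$. The Arzelà–Ascoli theorem and a diagonal argument then give a limiting chain. This proves stability.

At almost every point, all terms of a given chain are differentiable. At such a point $Y_j'\preceq U_{j+1}'$, so there are linear resolvents $L_j$ with

$$Y_j'=L_jU_{j+1}',\qquad U_j'=(1-\zeta_j)I+\zeta_jL_jU_{j+1}'.$$

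Replace $U_{n+1}'$ by $I$ in this recursion. By Lemma 2.4, we obtain a member of $\mathcal K_d$ within $2\zeta_j\cdots\zeta_n$ of $U_j'$. Letting $n\to\infty$ gives $U_j'\in\mathcal K_d$ for all $j$, and hence $Y_j'\in\mathcal K_d$. $\square$

We finally record what linear generators can do on an arbitrary $H$. A *rotation* is an operator $e^\Theta$ with $\Theta$ bounded and skew-adjoint. On $\mathbb R^d$ the rotations form $SO(d)$.

For $l\in(0,1)$, let $\mathcal P_l$ be the set of pairs of operators reached from $(0,I)$ by finitely many steps

$$(C,D)\longmapsto((1-l)I+lLC,\ lLD),\qquad L\text{ a linear resolvent}. \tag{2.5}$$

Such a pair describes $n$ outer levels of (2.1) with constant weight $l$, through the identity $U_1=C+DU_{n+1}$. Let $\mathcal P$ be the set of pairs whose norm distance from $\mathcal P_l$ tends to $0$ as $l\uparrow1$.

**Lemma 2.6.** *We have $(0,I)\in\mathcal P$. If $(C,D)\in\mathcal P$, then:*

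*(i) $(LC,LD)\in\mathcal P$ whenever $L$ is a linear resolvent or a rotation;*

*(ii) $((1-t)R+tC,\ tD)\in\mathcal P$ whenever $t\in(0,1]$ and $R$ is a convex combination of rotations.*

*Proof.* The set $\mathcal P$ is closed and contains $(0,I)$. One step (2.5) proves (i) for resolvents. It follows for rotations from $e^\Theta=\lim_n(I-\Theta/n)^{-n}$, since $-\Theta$ is monotone.

For (ii) with $R=I$, take $j(l)$ steps with $L=I$, where $l^{j(l)}\to t$. For a rotation $R$, multiply by $R^{-1}$, use the case just proved, and multiply by $R$. Repeating this operation gives any finite convex combination. $\square$

## 3. Main results

We begin with the linearization lemma.

**Lemma 3.1.** *Let $B$ and $K$ be $d\times d$ matrices with $B$ invertible and $\sigma_d(K)<1$. Put $\mathcal B=\{B(N+K):N\in\mathcal N\}$.*

*(i) There is $T\in\mathcal B$ such that every member of $\mathcal B$ is a pointwise limit of a sequence of translates $T(a+\cdot)$.*

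*(ii) Let $\mathcal C$ be stable, and suppose that for each $Y\in\mathcal B$ there is $U\in\mathcal C$ with $Y\preceq U$. Then there is an invertible linear resolvent $L$ such that $L^{-1}Y\in\mathcal C$ for all $Y\in\mathcal B$.*

*Proof.* (i) Choose $\varepsilon\in[0,1]$ such that $Q=B(\varepsilon I+K)$ is invertible. The space $\mathcal N$ is separable for locally uniform convergence. Let $N_1,N_2,\dots$ list a countable dense subset containing $\varepsilon I$, with each member repeated infinitely often.

Take a unit vector $v$ with $\|Kv\|<1$, put $a_j=r_jv$, and define

$$N(a_j+x)=N_jx-Ka_j,\qquad\|x\|\le j.$$

Consider points of the $i$-th and $j$-th balls, where $i<j$ and $r_i<r_j$. Their distance is at least $r_j-r_i-i-j$. The distance of their images is at most

$$\|Kv\|(r_j-r_i)+i+j+\|N_i0-N_j0\|.$$

So if $r_j$ increases fast enough, the balls are disjoint and $N$ is nonexpansive on their union. Extend $N$ to a member of $\mathcal N$ and put $T=B(N+K)$. Then

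$$T(a_j+x)=B(N_j+K)x,\qquad\|x\|\le j, \tag{3.1}$$

which proves (i).

(ii) Write this particular $T$ as $SU$, with $U\in\mathcal C$ and $S$ a resolvent. Let $j$ be an index with $N_j=\varepsilon I$. By (3.1), the mapping $w\mapsto U(a_j+Q^{-1}w)$ is a $\|Q^{-1}\|$-Lipschitzian right inverse of $S$ on $\{w:\|Q^{-1}w\|<j\}$. These open sets exhaust $\mathbb R^d$. By Lemma 2.2, $S$ is therefore a bijection with a Lipschitzian inverse $F$.

Now $FT=U\in\mathcal C$. Part (i) and stability give $FY\in\mathcal C$ for every $Y\in\mathcal B$.

Let $w_0$ be a point of differentiability of $F$. If $Y\in\mathcal B$ and $h>0$, then $w_0+hY(\cdot/h)\in\mathcal B$. Composing with $F$ and using (2.3), we find that

$$x\longmapsto\frac{F(w_0+hYx)-F(w_0)}h$$

belongs to $\mathcal C$. Letting $h\to0$ gives $F'(w_0)Y\in\mathcal C$. Since $F-I$ is monotone, so is $F'(w_0)-I$. Hence $L=F'(w_0)^{-1}$ exists and is the required resolvent. $\square$

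Our main theorem reads as follows.

**Theorem 3.1.** *Let $d\ge2$, and let $c_d$ be given by (1.2).*

*(i) Let $0\le c<c_d$. For every $l<1$ sufficiently close to $1$, each $c$-Lipschitzian mapping $T:\mathbb R^d\to\mathbb R^d$ is the $W$-mapping with constant weight $l$ generated by resolvents on $\mathbb R^d$ with a common fixed point. All generators but one can be taken affine, and all but finitely many equal to $I$.*

*(ii) Let $c>c_d$. There is a $c$-Lipschitzian mapping $T:\mathbb R^d\to\mathbb R^d$ that agrees with no member of $\mathcal W(\mathbb R^d)$ on any neighborhood of the origin.*

*Proof.* Step 1 proves (i), and Steps 2–5 prove (ii).

**Step 1.** We construct the representation.

Put $\theta=1$ for even $d$ and $\theta=(d-2)/d$ for odd $d$. Then $-\theta I$ is a convex combination of rotations. For even $d$ it is itself a rotation. For odd $d$ it is the mean of the rotations $2e_je_j^T-I$, where $e_1,\dots,e_d$ is an orthonormal basis.

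We have $c_d=\theta/(1+2\theta)$. Lemma 2.6(ii) with $t=2c_d$ therefore gives $(-c_dI,2c_dI)\in\mathcal P$. Choose $(C_l,D_l)\in\mathcal P_l$ converging to this pair as $l\uparrow1$.

Use the corresponding linear resolvents as the outer generators. Take $(I+N)/2$ as the next generator, with $N$ nonexpansive, and let all further generators be $I$. With constant weight $l$, we obtain $W=A_l+B_lN$, where

$$A_l=C_l+\Big(1-\frac l2\Big)D_l\to0,\qquad B_l=\frac l2D_l\to c_dI.$$

After conjugating by a translation, we may assume that the fixed point of $T$ is $0$. For $l$ close to $1$, the operator $B_l$ is invertible and $\|B_l^{-1}\|(c+\|A_l\|)\le1$. Then $N=B_l^{-1}(T-A_l)$ is nonexpansive, all generators fix $0$, and $W=T$.

**Step 2.** Given $c>0$, we construct a $c$-Lipschitzian mapping $T$ with the following property. If $T$ agrees near $0$ with some $W\in\mathcal W(\mathbb R^d)$, then, for the weights of $W$ in (2.1),

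$$cN\in\mathcal C_1,\qquad\forall N\in\mathcal N. \tag{3.2}$$

Apply Lemma 3.1(i) with $B=I$ and $K=0$, and subtract a constant. This gives $N^*\in\mathcal N$ with $N^*0=0$ such that any stable class containing $cN^*$ contains $c\mathcal N$.

For $j\ge2$, choose $h_j>0$ with $2(j+1)h_{j+1}\le h_j/j^2$. Put $V0=0$ and

$$Vx=\Big(1-\frac1j\Big)h_jN^*(x/h_j),\qquad h_j/j\le\|x\|\le jh_j.$$

If $x$ lies in the $j$-th annulus and $x'$ in a later one, then $2\|x'\|\le\|x\|/j$. Consequently

$$\|Vx-Vx'\|\le\Big(1-\frac1j\Big)\|x\|+\|x'\|\le\|x\|-\|x'\|\le\|x-x'\|.$$

Thus $V$ extends to a member of $\mathcal N$, and we put $T=cV$. If $W=T$ near $0$, then $h_j^{-1}W(h_j\,\cdot)\to cN^*$ pointwise. Since $\mathcal C_1$ is stable, (3.2) follows.

It remains to show that (3.2) implies $c\le c_d$.

**Step 3.** We claim that there are $m\ge1$ and invertible linear resolvents $L_1,\dots,L_{m-1}$ with the following property. Put

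$$P_1=I,\qquad P_{k+1}=P_kL_k,\qquad p_k=\Lambda_{k-1}-\Lambda_k,\qquad C_k=\sum_{i=1}^kp_iP_i.$$

Then $\sigma_d(C_m)\ge c$, and for every $N\in\mathcal N$ the mapping

$$\Lambda_m^{-1}P_m^{-1}(cN-C_m) \tag{3.3}$$

occurs in a chain.

Suppose that $L_1,\dots,L_{k-1}$ have been found and that

$$\Lambda_{k-1}^{-1}P_k^{-1}(cN-C_{k-1})\in\mathcal C_k,\qquad\forall N\in\mathcal N. \tag{3.4}$$

For $k=1$, with $C_0=0$, this is (3.2). Solving (2.4) for $Y_k$, we see that each mapping

$$Y=\Lambda_k^{-1}P_k^{-1}(cN-C_k)$$

occurs in a chain and satisfies $Y\preceq U$ for some $U\in\mathcal C_{k+1}$.

If $\sigma_d(C_k)\ge c$, we stop and put $m=k$. Otherwise Lemma 3.1(ii) applies with $B=c\Lambda_k^{-1}P_k^{-1}$ and $K=-C_k/c$. It provides $L_k$ such that (3.4) holds for $k+1$.

The mappings $Y$ corresponding to $N=I$ and $N=-I$ are both nonexpansive. Subtracting them and using $\|P_k\|\le1$ gives $c\le\Lambda_k$. Since $\Lambda_k\to0$, the process stops. This proves the claim.

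**Step 4.** We claim that $c\le1/3$.

Write $C=C_m$, $P=P_m$, $\Lambda=\Lambda_m$ and $s=\sigma_d(P)\in(0,1]$. Let $C=OQ$ be the polar decomposition. Every eigenvalue of $Q$ is at least $c$. Taking $N=-O$ in (3.3) and using Lemma 2.5, we obtain

$$Z:=-\Lambda^{-1}P^{-1}O(cI+Q)\in\mathcal K_d. \tag{3.5}$$

All singular values of $O(cI+Q)$ are at least $2c$, and $\|Z\|\le1$. Moreover, $\|C\|\le\sum_{k\le m}p_k=1-\Lambda$. Therefore

$$2c\le\Lambda s,\qquad c\le1-\Lambda. \tag{3.6}$$

Adding these gives $3c\le1$, which settles the case of even $d$.

**Step 5.** We claim that $c\le(d-2)/(3d-4)$ when $d$ is odd. All the $P_k$ have positive determinant, and $C$ is invertible.

**Step 5.1.** Suppose that $\det C>0$. Since $d$ is odd, $\det Z<0$. Every singular value of $Z$ is at least $2c/\Lambda$, so (2.2) and (3.5) give $2c(d+1)/\Lambda\le d-1$. Together with $\Lambda\le1-c$, this yields

$$c\le\frac{d-1}{3d+1}\le\frac{d-2}{3d-4},$$

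where the last inequality uses $d\ge3$.

**Step 5.2.** Suppose that $\det C<0$. By (3.6), the coefficients in $C=\sum_kp_kP_k$ have sum at least $c$. Split one term into two, inserting the factor $L=I$, and renumber. We may then assume that $p_1+\dots+p_j=c$ for some $j<m$. Put

$$E_k=P_k^{-1}\sum_{i=k}^mp_iP_i.$$

Then $E_1=C$, and $E_k=p_kI+L_kE_{k+1}$ for $k<m$.

For $k\le j+1$ we have $\|C-P_kE_k\|\le c\le\sigma_d(C)$. The segment from $C$ to $P_kE_k$ thus contains no singular matrix, except possibly its endpoint. Hence $\det E_k\le0$ for these $k$. By Lemma 2.3,

$$\|E_k\|_1\le(d-2)p_k+\|E_{k+1}\|_1,\qquad1\le k\le j.$$

For $i\ge j+1$, the matrix $P_{j+1}^{-1}P_i$ is a product of consecutive factors of $P$, possibly empty. It has norm at most $1$, positive determinant, and least singular value at least $s$. A second application of Lemma 2.3 gives

$$\|E_{j+1}\|_1\le(d-1-s)(1-\Lambda-c).$$

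Since $\|C\|_1\ge dc$, we conclude that $2c\le(d-1-s)(1-\Lambda-c)$. With (3.6), this implies

$$1-c\ge\frac{2c}{d-1-s}+\frac{2c}s=\frac{2c(d-1)}{s(d-1-s)}\ge\frac{2c(d-1)}{d-2}.$$

Here we used that $s(d-1-s)$ increases on $(0,1]$ for $d\ge3$. Thus $c\le(d-2)/(3d-4)$, and the theorem is proved. $\square$

For linear mappings we obtain a complete description up to closure.

**Theorem 3.2.** *Let $d\ge2$. The derivative of every $W\in\mathcal W(\mathbb R^d)$ lies in $\mathcal K_d$ almost everywhere. A matrix $M$ is a limit of linear members of $\mathcal W(\mathbb R^d)$ if and only if $M\in\mathcal K_d$, that is, if and only if $\|M\|\le1$ and*

$$\det M\ge0\qquad\text{or}\qquad2\sigma_d(M)\le\sum_{j<d}\big(1-\sigma_j(M)\big).$$

*Proof.* The first assertion and the necessity follow from Lemma 2.5. For sufficiency, it is enough to write $M=C+D$ with $(C,D)\in\mathcal P$.

If $\det M\ge0$, then $M$ is a rotation times a positive semidefinite matrix of norm at most $1$. The latter is a resolvent, so $(0,M)\in\mathcal P$.

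Let $\det M<0$. In a suitable orthonormal basis,

$$M=R\operatorname{diag}(\sigma_1,\dots,\sigma_{d-1},-\sigma_d)$$

with $R$ a rotation. The hypothesis implies $\sigma_d<1$. It also provides numbers $t_j$ with $0\le2t_j\le1-\sigma_j$ and $\sum_{j<d}t_j=\sigma_d$.

Let $R_j$ be the diagonal rotation whose entries are $-1$ in positions $j$ and $d$, and $1$ elsewhere. By Lemma 2.6,

$$\Big(\sum_{j<d}t_jR_j,\ (1-\sigma_d)\operatorname{diag}(1,\dots,1,0)\Big)\in\mathcal P.$$

The two components add up to $\operatorname{diag}(1-2t_1,\dots,1-2t_{d-1},-\sigma_d)$. Since $1-2t_j\ge\sigma_j$, multiplication by a diagonal resolvent and then by $R$ gives $M$. $\square$

The proof of Theorem 3.1(ii) uses compactness. In infinite dimension, a different argument shows that the threshold is still less than $1$.

**Theorem 3.3.** *Let $H$ be infinite-dimensional.*

*(i) The conclusion of Theorem 3.1(i) holds on $H$ for every $c<1/3$.*

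*(ii) Let $e$ be a unit vector, and let $Nx=x-2\min\{\langle x,e\rangle,0\}e$ be the reflector of the half-space $\{x:\langle x,e\rangle\ge0\}$. Then the contraction $cN$ does not belong to $\mathcal W(H)$ for any $c\in[4/5,1)$.*

*Proof.* There is a skew-adjoint operator $J$ on $H$ with $J^2=-I$. Hence $-I=e^{\pi J}$ is a rotation, and Step 1 of the proof of Theorem 3.1 proves (i).

For (ii), suppose that $W=cN$ satisfies (2.1), and arrange that $\Lambda_m=1-3c/8$. Put $\kappa_k=(1-\Lambda_{k-1})/c$, so that $0=\kappa_1\le\dots\le\kappa_{m+1}=3/8$. Define

$$G_1(x,u)=u,\qquad G_{k+1}(x,u)=G_k\big(x,(1-\zeta_k)x+\zeta_kS_ku\big).$$

By induction, $Wx=G_k(x,U_kx)$ and

$$\|G_k(x,u)-G_k(x',u')\|\le c\kappa_k\|x-x'\|+\Lambda_{k-1}\|u-u'\|. \tag{3.7}$$

Let $\Omega=\{y:\langle y,e\rangle>0\}$. On this set $Wy=cy$.

**Step 1.** We claim that, for $k\le m+1$,

$$y\in\Omega,\quad G_k(y,u)=cy\quad\Longrightarrow\quad u=U_ky. \tag{3.8}$$

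This is clear for $k=1$. Assume it for some $k\le m$. For each $w\in H$, the mapping

$$y\longmapsto c^{-1}G_k\big(y,(1-\zeta_k)y+\zeta_kw\big)$$

is $\kappa_{k+1}$-Lipschitzian. By (3.7), its unique fixed point $y(w)$ depends continuously on $w$. On the open set $\{w:y(w)\in\Omega\}$, the induction hypothesis and (2.1) give $w=S_kU_{k+1}y(w)$.

If $y\in\Omega$ and $G_{k+1}(y,u)=cy$, then $y=y(S_ku)$. Lemma 2.2 now gives $u=U_{k+1}y$, as claimed.

**Step 2.** We claim that

$$\tfrac12\|U_ke-U_k(-e)\|\le q_k:=\frac{\kappa_k}{1-\kappa_k},\qquad k\le m+1. \tag{3.9}$$

Put $u=U_k(-e)$, and let $y$ be the fixed point of $c^{-1}G_k(\cdot,u)$. Since $G_k(-e,u)=ce$, inequality (3.7) gives $\|y-e\|\le\kappa_k\|y+e\|$. It follows that $y\in\Omega$ and $\|y-e\|\le2q_k$. By (3.8), $U_k(-e)=U_ky$. As $U_k$ is nonexpansive, (3.9) follows.

**Step 3.** We derive a contradiction.

Give $H\times H$ one half of its usual inner product, and put

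$$t_k=\big(U_ke-U_k0,\ U_k0-U_k(-e)\big),\qquad a_k=\|t_k\|.$$

Then $a_1=c$ and $a_k\le1$. By (2.1), $t_k=(1-\zeta_k)(e,e)+\zeta_ks_k$ with $\|s_k\|\le a_{k+1}$. Taking the inner product with $t_k$ and using (3.9), we obtain

$$a_k^2\le(1-\zeta_k)q_k+\zeta_ka_ka_{k+1},\qquad k\le m.$$

If $a_k\ge c$, this gives

$$a_k\le(1-\zeta_k)q_k/c+\zeta_ka_{k+1}. \tag{3.10}$$

Because $q_k\le3/5<c^2$, it also gives $a_{k+1}\ge a_k$. Hence (3.10) holds for all $k\le m$. Multiply it by $\Lambda_{k-1}$ and sum over $k$:

$$c\le\Lambda_m+\sum_{k=1}^m(\kappa_{k+1}-\kappa_k)\frac{\kappa_k}{1-\kappa_k}\le1-\frac{3c}8+\int_0^{3/8}\frac{t\,dt}{1-t}.$$

Thus $c\le\big(5+8\ln(8/5)\big)/11<0.797$, contrary to $c\ge4/5$. $\square$

**Remark 3.1.** We close by comparing these results with earlier work and stating what remains open.

(i) The representations in Theorems 3.1(i) and 3.3(i) satisfy the hypotheses imposed on $W$-mappings in [4, 14]: a common fixed point and weights bounded by some $l<1$. The impossibility results hold for the larger class $\mathcal W(H)$, in which weights may approach or equal $1$.

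(ii) With auxiliary coordinates, the factor $\cos^n(\pi/2n)$ in [7] tends to $1$. In the original space $\mathbb R^d$, Theorem 3.1 gives an exact representation on the whole space, and shows that no number of resolvents raises the threshold above $c_d$.

(iii) By Theorem 3.2, every matrix of norm at most $(d-1)/(d+1)$ is a limit of linear members of $\mathcal W(\mathbb R^d)$, and this constant is sharp. It equals $c_d$ only for $d=2$, and it tends to $1$ as $d\to\infty$. For $d\ge3$, the constraint on derivatives alone therefore does not determine the threshold.

(iv) We make no claim at the endpoint $c=c_d$. We have also not determined the exact threshold in infinite dimension, which Theorem 3.3 places in $[1/3,4/5]$.

## References

[1] R. Alexander, *Lipschitzian mappings and total mean curvature of polyhedral surfaces. I*, Trans. Amer. Math. Soc., **288**(1985), 661-678.

[2] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

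[3] M. Belk, R. Connelly, *Making contractions continuous: a problem related to the Kneser–Poulsen conjecture*, preprint, 2007.

[4] L.C. Ceng, I. Coroian, X. Qin, J.C. Yao, *A general viscosity implicit iterative algorithm for split variational inclusions with hierarchical variational inequality constraints*, Fixed Point Theory, **20**(2019), 469-482.

[5] H. Cheng, S.P. Tan, Y. Zheng, *On continuous expansions of configurations of points in Euclidean space*, arXiv:1107.0140.

[6] P. Giselsson, W.M. Moursi, *On compositions of special cases of Lipschitz continuous operators*, arXiv:1912.13165.

[7] A. Goujon, *Universality of certifiably 1-Lipschitz ReLU networks*, arXiv:2611.37762.

[8] A. Horn, *Doubly stochastic matrices and the diagonal of a rotation matrix*, Amer. J. Math., **76**(1954), 620-630.

[9] C.-K. Li, D.C. Pelejo, K.-Z. Wang, *Product of two positive contractions*, arXiv:1512.05384.

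[10] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29**(1962), 341-346.

[11] D. Murari, T. Furuya, C.-B. Schönlieb, *Universal approximation by 1-Lipschitz networks: the vector-valued case*, arXiv:2612.03560.

[12] T. Oikhberg, *Products of orthogonal projections*, Proc. Amer. Math. Soc., **127**(1999), 3659-3669.

[13] E.K. Ryu, R. Hannah, W. Yin, *Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry*, Math. Program., **194**(2022), 569-619.

[14] K. Shimoji, W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math., **5**(2001), 387-404.

[15] *Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems*, preprint, arXiv:2612.42517.
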